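\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathbb K}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\sech}{sech}

\title{{\Large\bfseries Curvature Without Gating:\\ An Exact Nash Embedding Theorem for Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative gating has been credited with giving attention access to curved representation manifolds. Which geometries attention can realize, with or without a gate, has remained unknown. We prove that a single \emph{ungated} softmax head, with an affine query and a width depending only on $d$, realizes \emph{exactly} every Riemannian metric with rational coefficients on a $d$-dimensional cube. This includes arbitrarily large regions of hyperbolic space and of the Fisher--Rao manifold of all Gaussians. We also prove a converse. Among algebraic surfaces, and among algebraic metrics in any dimension whose curvature invariants provide coordinates, the locally realizable geometries are precisely the rational ones, whatever the number of gates, heads and layers. What a gate provides is an exponential saving in context length, which we determine exactly. For almost every gated head with $n$ tokens and $D\ge 3d+1$ channels, where $d\ge2$, the smallest ungated head that reproduces any open piece of its geometry, under any reparameterization, has $n2^D$ tokens.
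\end{abstract}

\section{Introduction}

Softmax attention is the basic operation of the transformer \cite{vaswani}. Its expressivity is usually measured by the functions it approximates \cite{yun,petrov}. Multiplying the output of a head by a sigmoid gate improves large language models \cite{qiu}, and both statistical \cite{nguyen} and geometric \cite{bj} explanations have been proposed.

The geometric explanation is due to Bathula and Joshi \cite{bj}. They regard the output of a head as the mean of a Gaussian and ask which intrinsic Fisher--Rao geometries arise. They observe that an ungated head whose weights fill the simplex gives a flat manifold. They then obtain a spherical patch from a gate whose input is a specially chosen nonlinear function, and conclude that gating enlarges the class of realizable geometries. Neither class is determined there.

Approximation theorems do not determine these classes, because a prescribed geometry is a system of nonlinear differential equations that must hold identically. The system has smooth solutions by Nash's theorem \cite{nash56}, and analytic ones when the metric is analytic \cite{gj}; see \cite{gromov} for a survey. Those solutions are limits of infinite iterations. Embeddings with algebraic image are known to approximate any metric \cite[Theorem~2.3.1]{jaoui}. A head, however, is a quotient of two finite exponential sums, and we require it to solve the system with no error.

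This paper makes the following contributions:
\begin{itemize}
\item We prove that one ungated head exactly realizes every rational metric on a cube. It also realizes, in their entirety, spheres, tori and Grassmannians with arbitrary regular metrics. The width depends only on the dimension (Theorem~\ref{thm:main}).
\item The main step is an isometric embedding theorem in which the embedding is rational in the same variables as the metric (Theorem~\ref{thm:torus}). An embedding by general algebraic functions would not suffice.
\item We prove the converse for algebraic surfaces, and for algebraic metrics with enough curvature invariants. In this range, gates, extra heads and depth add no geometry (Theorem~\ref{thm:class}).
\item We find the exact price of removing a gate. Up to local isometry, $D$ gated channels are worth a factor of $2^D$ in context length. The underlying lower bound holds against networks of any depth, width and weights (Theorem~\ref{thm:gap}).
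\end{itemize}

\paragraph{Representation-level implication.}
Curvature alone does not distinguish gated from ungated attention. The difference is the number of tokens needed to store a geometry, and this difference is visible in intrinsic measurements on any small patch.

Several ingredients are classical. We use Nash's twist and his $C^1$ embedding theorem \cite{nash54}, and a bounded-length form of the fact that positive trigonometric polynomials are sums of squares \cite{dritschel}. Heads with integer keys are the toric B\'ezier patches of geometric design \cite{kras}, where prescribing the speed of a curve leads to Pythagorean hodographs \cite{fs}. That a softmax can imitate a sigmoid is well known \cite{huben}. The lower bounds use the Ax--Schanuel theorem \cite{ax}, which has been applied to interpolation and identifiability for attention \cite{mb,konda}, and the idea of reading a network from its poles \cite{fefferman}. Those works concern functions of a fixed input, whereas here the two inputs are related by an unknown diffeomorphism.

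\section{Preliminaries}

\subsection{Notations}

\paragraph{Induced metrics.}
For a vector-valued map $f$ we write $|df|^2=\sum_i df_i^2$. This is the Fisher--Rao metric of the family $\mathcal N(f,I)$. The symbols $\odot$ and $\otimes$ denote the componentwise and tensor products, and $\sigma(t)=e^t/(1+e^t)$.

\paragraph{Rational and regular objects.}
A metric on a subset of $\R^d$ is \emph{rational} if its coefficients are quotients of polynomials whose denominators have no zero on that set. It is \emph{algebraic} if its coefficients are real-analytic algebraic functions. Metrics are always positive definite.

A function on a real algebraic set is \emph{regular} if it is a quotient of polynomials with a nowhere vanishing denominator \cite[\S3.2]{bcr}. A metric on such a set is regular if it is the restriction of $\sum G_{ij}\,dx_i\,dx_j$ with regular $G_{ij}$.

On the torus $\T^N=(\R/2\pi\Z)^N$, let $\cT$ be the ring of real trigonometric polynomials, and let $\cT_n$ consist of those with frequencies in $[-n,n]^N$. The regular functions are the quotients $P/Q$ with $P,Q\in\cT$ and $Q>0$. The coordinates $\tan(\theta_i/2)$ identify $\T^N$ biregularly with $(\R\mathbb P^1)^N$. We set
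\[
D_N:=N(N+1)\,(4^N+5\cdot 2^N+5).
\]

\paragraph{Curvature.}
An \emph{invariant} is a rational function of complete contractions of the curvature tensor and its covariant derivatives. Invariants are preserved by isometries. In every chart they are rational expressions in the metric coefficients and their derivatives. If $I$ and $J$ are invariants, so are $\Delta I$ and $\langle dI,dJ\rangle$.

\subsection{Problem Setup and Formulation}

\paragraph{Attention architecture.}
An \emph{ungated head} with $n$ tokens, keys $k_i\in\R^d$, biases $b_i\in\R$ and values $U_i\in\R^D$ is the map
\[
Y(\phi)=\frac{\sum_{i=1}^n e^{k_i\cdot\phi+b_i}\,U_i}{\sum_{i=1}^n e^{k_i\cdot\phi+b_i}},\qquad \phi\in\R^d .
\]
This is the fixed-value model of \cite{bj} with a query that is affine in $\phi$. Some restriction on the input is necessary. If it could be any smooth function of $\phi$, one could place a Nash embedding in the input and let the head copy it.

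\paragraph{Gated attention.}
A \emph{gated head} with $D$ channels is $Y'(\phi)=Y(\phi)\odot\sigma(W\phi+c)$, where $W$ has rows $w_1,\dots,w_D\in\R^d$ and $c\in\R^D$.

\paragraph{Attention networks.}
An \emph{attention network} is any finite program on $\R^d$ built from real constants, sums, products and softmax operations. A sigmoid is a softmax with two entries. This covers any number of layers and heads, input-dependent keys and values, masks, residual connections, gates, and SiLU or SwiGLU feed-forward blocks. It does not cover normalization layers. If the softmax operations of a network have $n_1,\dots,n_H$ entries, its \emph{softmax cost} is $n_1\cdots n_H$. An ungated head has cost $n$, and a gated head has cost $n2^D$.

\paragraph{Problem formulation.}
A network $F$ on $\R^d$ \emph{realizes} a $d$-dimensional Riemannian manifold if that manifold is isometric to $(V,|dF|^2)$ for some open set $V\subset\R^d$ on which $F$ is an immersion. Three questions arise:
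\begin{itemize}
\item Which geometries does an ungated head realize?
\item Do gates or depth add others?
\item When both architectures realize a geometry, what does the gate save?
\end{itemize}

\section{Main Results}

We take the three questions in order. The proofs are in the appendix.

\begin{theorem}[Exact realization by one ungated head]\label{thm:main}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Let $g$ be a rational metric on $[-1,1]^d$. There is an ungated head $Y:\R^d\to\R^{D_{2d}}$ with integer keys that is an embedding and satisfies
\[
|dY|^2=\tanh^*g\qquad\text{on all of }\R^d,
\]
where $\tanh$ acts coordinatewise. Thus the statistical manifold of $Y$ is isometric to $((-1,1)^d,g)$.
\item[(ii)] Let $M$ be a compact nonsingular real algebraic set of dimension $d$ that is the image of a regular map $\T^m\to M$. For every regular metric $g$ on $M$ there is an ungated head $Y:\R^m\to\R^{D_{2d+1}}$ whose set of outputs is an embedded submanifold isometric to $(M,g)$.
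\end{enumerate}
\end{theorem}

\begin{remark}[Relation to flatness]
Theorem~3.1 of \cite{bj} assumes that the attention weights range over the whole open simplex, so that the outputs fill an open part of the affine hull of the values. Once that hull has dimension larger than $d$, the queries trace out a proper submanifold of it. Theorem~\ref{thm:main} shows that this submanifold can carry any rational geometry.
\end{remark}

\begin{corollary}[One frozen block]\label{cor:frozen}
For each $d$ there is a single-head, single-layer, ungated self-attention block with fixed projection matrices that realizes every rational metric on $[-1,1]^d$, restricted to the open cube. The last token is affine in $\phi$ and the other tokens are constant. Only the tokens depend on the metric.
\end{corollary}

\paragraph{From metrics to rational maps.}
Theorem~\ref{thm:main} rests on the next two statements.

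\begin{theorem}[Rational isometric embedding]\label{thm:torus}
For every regular metric $g$ on $\T^N$ there is a regular embedding $F:\T^N\to\R^{D_N}$ with $|dF|^2=g$.
\end{theorem}

\begin{lemma}[Regular maps are heads]\label{lem:head}
Let $F:\T^m\to\R^D$ be regular. Define $\theta(\phi)\in(0,\pi)^m$ by $\cos\theta_i=\tanh\phi_i$. Then $F(\theta(\phi))$ is an ungated head with integer keys.
\end{lemma}

The proof of Theorem~\ref{thm:main} has three ideas. First, differentiation preserves $\cT_n$. The error of Nash's twist therefore stays in a finite-dimensional space, where it can be removed exactly. Second, along the complex zeros of a positive denominator, $-1$ is a sum of squares. This lets us cancel poles as if the ambient space had indefinite signature. Third, a rational metric on a cube may degenerate or become indefinite outside it. We fold the torus over the cube with cusps, which keeps the ambient metric positive definite along the folds.

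\paragraph{From realization to classification.}
Rationality is also necessary, even for deep gated networks.

\begin{theorem}[Classification of realizable algebraic geometries]\label{thm:class}
Let $g$ be an algebraic metric on a connected open set $\Omega\subset\R^d$. Assume that $d=2$, or that $g$ has $d$ functionally independent invariants. The following are equivalent.
\begin{enumerate}
\item[(a)] Some nonempty open subset of $\Omega$ is realized by an attention network.
\item[(b)] Some nonempty open subset of $\Omega$ is realized by one ungated head.
\item[(c)] Some nonempty open subset of $\Omega$ has coordinates in which $g$ is rational.
\end{enumerate}
\end{theorem}

\subsection*{The price of removing a gate}

Every gated head equals an ungated head with $n2^D$ tokens. Index the tokens by pairs $(i,S)$ with $S\subset\{1,\dots,D\}$, and give $(i,S)$ the key, bias and value
\begin{equation}\label{eq:sim}
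k_i+\sum_{j\in S}w_j,\qquad b_i+\sum_{j\in S}c_j,\qquad U_i\odot\mathbf 1_S .
\end{equation}
Under the resulting softmax, $i$ and $S$ are independent, and $j\in S$ with probability $\sigma(w_j\cdot\phi+c_j)$. The output is therefore $Y'$.

If only the geometry has to be matched, one might expect to do much better. The competitor may reparameterize, use any width, and bend the manifold as in Theorem~\ref{thm:main}. Generically, none of this saves a single token.

\begin{theorem}[Exact geometric expressivity gap]\label{thm:gap}
Let $d\ge2$, $n\ge1$ and $D\ge3d+1$. For Lebesgue-almost every gated head $Y':\R^d\to\R^D$ with $n$ tokens, the map $Y'$ is an immersion on a dense open set. Moreover, every attention network that realizes $(V,|dY'|^2)$, for some nonempty open subset $V$ of that set, has softmax cost at least $n2^D$.
\end{theorem}

\paragraph{Interpretation.}
By \eqref{eq:sim}, the least number of tokens in an ungated head realizing any such patch is exactly $n2^D$. An ungated self-attention layer with $H$ heads, read at one position, needs at least $(n2^D)^{1/H}$ tokens, even if all its tokens are affine in the input. For $n=1$ and $H$ dividing $D$, this is attained by applying \eqref{eq:sim} to $H$ groups of channels.

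\section{Examples}

\subsection{Realizable Geometries}

\paragraph{The round sphere.}
Let $(a_0,\dots,a_3)=(-1,-1,1,1)$ and $(s_0,\dots,s_3)=(0,2,2,0)$. Take sixteen tokens with keys $(i,j)\in\{0,1,2,3\}^2$, zero biases and values $(a_i,\,s_ia_j,\,s_is_j)$. Then
\[
Y(\phi)=(\tanh\phi_1,\ \sech\phi_1\tanh\phi_2,\ \sech\phi_1\sech\phi_2),
\]
which is an open hemisphere. So the curvature $K\equiv1$ of the witness in \cite{bj} needs no gate.

\paragraph{Hyperbolic and statistical manifolds.}
The hyperbolic metric $|dy|^2/y_d^2$ is rational. So is the Fisher--Rao metric
\[
d\mu^\top\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big)
\]
of the full Gaussian family, written in $\mu$ and the Cholesky factor of $\Sigma$. Both spaces are exhausted by coordinate boxes, so each of their bounded regions is realized by an ungated head. For surfaces, output dimension $D_4=6820$ always suffices.

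\paragraph{Closed manifolds.}
Products of Givens rotations map a torus onto $SO(q)$. Hence Theorem~\ref{thm:main}(ii) applies to every regular metric on a sphere, a real projective space or a real Grassmannian, as well as on a torus.

\subsection{Unrealizable Geometries}

\begin{proposition}[Two surfaces beyond attention]\label{prop:no}
No attention network realizes a nonempty open subset of either of the following:
\begin{enumerate}
\item[(i)] the algebraic surface $\dfrac{u\,du^2}{1+u^4}+\big(u^2+\sqrt{1+u^4}\big)\,d\theta^2$, where $u>0$;
\item[(ii)] the Fisher--Rao manifold of the Gamma distributions.
\end{enumerate}
\end{proposition}

\subsection{Conclusion}

One ungated head realizes every rational geometry. Within the scope of Theorem~\ref{thm:class}, no attention network realizes any other algebraic geometry. A gate acts by compression, and for generic weights the compression factor is exactly $2^D$.

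These are statements about exact realization. We do not bound the number of tokens in Theorem~\ref{thm:main}, and we do not know whether its width must be exponential in $d$. We also leave open an approximate version of Theorem~\ref{thm:gap}, the effect of normalization layers, and the classification of algebraic metrics with fewer than $d$ independent invariants when $d\ge3$.

\appendix
\section{Appendix}
\subsection{Proofs of Main Results}

\subsubsection*{A.1.1 Proof of Theorem~\ref{thm:torus}}

\begin{proof}
In this proof, ``polynomial'' means that all components or coefficients lie in $\cT$. If $a$ and $S$ are vector-valued and $|S|\equiv1$, then $S\cdot dS=0$, so
\begin{equation}\label{eq:prod}
|d(a\otimes S)|^2=|da|^2+|a|^2\,|dS|^2 .
\end{equation}
Put $\nu=N(N+1)/2$ and $r=2^N+1$. Let $\xi_1,\dots,\xi_\nu$ list the vectors $e_i$ and $e_i+e_{i'}$ with $i<i'$. Set
\[
\omega_j=\xi_j\cdot d\theta,\qquad E_j(\theta)=\big(\cos(\xi_j\cdot\theta),\ \sin(\xi_j\cdot\theta)\big).
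\]
The forms $\omega_j^2=|dE_j|^2$ are a basis of the constant quadratic forms.

\medskip\noindent
\textbf{Step 1: Nondegenerate sums of squares.}
We show that if $c\in\cT$ is strictly positive, then for every large $n$ there is $a\in\cT_n^{\,r}$ such that $|a|^2=c$ and $v\mapsto a\cdot v$ maps $\cT_n^{\,r}$ onto $\cT_{2n}$.

Let $\|\cdot\|$ be the sum of the moduli of the Fourier coefficients, summed over components for vectors. Then $\|u\cdot v\|\le\|u\|\,\|v\|$. Let
\[
s=\bigotimes_{i=1}^N(\cos n\theta_i,\ \sin n\theta_i)\in\cT_n^{\,2^N},\qquad |s|\equiv1 .
\]
For $\epsilon\in\{\pm1\}^N$ we have $e^{\mathrm in\epsilon\cdot\theta}=s\cdot\zeta_\epsilon$, where $\zeta_\epsilon=\bigotimes_i(1,\mathrm i\epsilon_i)$. For each frequency $l\in[-2n,2n]^N$, choose $\epsilon(l)$ with $l-n\epsilon(l)\in[-n,n]^N$. Define a linear map $R:\cT_{2n}\to\cT_n^{\,2^N}$ by
\[
Rw=\operatorname{Re}\sum_l\widehat w(l)\,e^{\mathrm i(l-n\epsilon(l))\cdot\theta}\,\zeta_{\epsilon(l)} .
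\]
Then $s\cdot Rw=w$ and $\|Rw\|\le2^N\|w\|$, uniformly in $n$.

Fix $\delta>0$ with $c>\delta^2$, and put $\rho=\delta4^{-N}/2$. The Fourier partial sums $b_n\in\cT_n$ of the smooth function $\sqrt{c-\delta^2}$ converge to it in $\|\cdot\|$. So for large $n$, the function $\tau=c-\delta^2-b_n^2$ lies in $\cT_{2n}$ and satisfies $\|\tau\|\le\delta\rho$. On the ball $\|w\|\le\rho$ of $\cT_{2n}$, the map
\[
w\longmapsto\frac{\tau-|Rw|^2}{2\delta}
\]
has Lipschitz constant at most $4^N\rho/\delta=1/2$, and it sends $0$ to a point of norm at most $\rho/2$. It therefore has a fixed point $w$ in the ball. The vector $a=(b_n,\ \delta s+Rw)$ satisfies
\[
|a|^2=b_n^2+\delta^2+2\delta w+|Rw|^2=c .
\]
For $v\in\cT_{2n}$ we have $a\cdot(0,Rv)=\delta v+Rw\cdot Rv$, and $\|Rw\cdot Rv\|\le\frac\delta2\|v\|$. This linear map of $\cT_{2n}$ is thus invertible, which gives surjectivity.

\medskip\noindent
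\textbf{Step 2: An exact twist.}
Let $h=\sum_jc_j\omega_j^2$ with strictly positive $c_j\in\cT$. We show that $h$ is induced by a polynomial map into $\R^{2\nu r}$.

Apply Step 1 to every $c_j$ with a common $n$, obtaining $a^0=(a_j^0)_j$. Since differentiation preserves $\cT_n$, the formula
\[
\Phi(a,t)=\sum_j|a_j|^2\omega_j^2+t\sum_j|da_j|^2
\]
defines a smooth map from $(\cT_n^{\,r})^\nu\times\R$ to the finite-dimensional space of quadratic forms with coefficients in $\cT_{2n}$. We have $\Phi(a^0,0)=h$, and the derivative in $a$ at this point is onto by Step 1. By the implicit function theorem, for a large integer $k$ there is $a$ with $\Phi(a,k^{-2})=h$. By \eqref{eq:prod}, the polynomial map
\[
\theta\longmapsto\big(k^{-1}a_j(\theta)\otimes E_j(k\theta)\big)_{j\le\nu}
\]
induces $\Phi(a,k^{-2})=h$.

\medskip\noindent
\textbf{Step 3: Matching the poles.}
Write $g=\sum_jg_j\omega_j^2$. Choose $Q\in\cT$ with $Q>1$ and $Qg_j\in\cT$ for all $j$. Put
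\[
p=\Big(\tfrac{g_j+1}2E_j\Big)_{j\le\nu},\qquad q=\Big(\tfrac{g_j-1}2E_j\Big)_{j\le\nu}.
\]
Then $Qp$ and $Qq$ are polynomial, and \eqref{eq:prod} gives $g=|dp|^2-|dq|^2$. We now replace the negative term by a positive one with the same poles.

Step 1, applied to $Q^2-1$, gives $w\in\cT^{\,r+1}$ with first component $1$ and $|w|=Q$. Let $S=w/Q$. By \eqref{eq:prod}, the form $Q^2|dS|^2=|dw|^2-(dQ)^2$ is polynomial. Since $q\otimes w\otimes w=(Q^2q)\otimes S\otimes S$, two more uses of \eqref{eq:prod} give
\[
|d(q\otimes w\otimes w)|^2=|d(Q^2q)|^2+2\,|Qq|^2\,Q^2|dS|^2,
\]
which is polynomial. One component of $w\otimes w$ equals $1$, so after reordering, $q\otimes w\otimes w=(q,\tilde q)$. Let $f_0=(p,\tilde q)$. It takes values in $\R^{2\nu(r+1)^2}$, the map $Qf_0$ is polynomial, and so is
\[
|df_0|^2-g=|d\tilde q|^2+|dq|^2=|d(q\otimes w\otimes w)|^2 .
\]

\medskip\noindent
\textbf{Step 4: Assembly.}
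For a polynomial map $u$, put $f=f_0+Q^3u$. Both $Q^2df_0$ and $Q^{-2}d(Q^3u)$ are polynomial. Hence $g-|df|^2$ is polynomial for every $u$.

Choose $\varepsilon>0$ so that $g-\varepsilon\sum_j\omega_j^2$ is positive definite. Every Riemannian $N$-manifold has a $C^1$ isometric embedding into $\R^{2N+1}$ \cite{nash54}. Let $f_*$ be such an embedding for this smaller metric, viewed in $\R^{2\nu(r+1)^2}$. Trigonometric polynomials are dense in $C^1$, so we may take $u$ arbitrarily $C^1$-close to $(f_*-f_0)/Q^3$. Then $f$ is $C^1$-close to $f_*$ and is an embedding. Also
\[
g-|df|^2=\sum_jc_j\omega_j^2,
\]
where the $c_j\in\cT$ are uniformly close to $\varepsilon$, hence positive. Append to $f$ the map given by Step 2. The result is a regular embedding that induces $g$, in dimension $2\nu\big((r+1)^2+r\big)=D_N$.
\end{proof}

\subsubsection*{A.1.2 Proof of Lemma~\ref{lem:head}}

\begin{proof}
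Put $s_i=\sigma(\phi_i)$. Then
\[
\cos\theta_i=\frac{s_i^2-(1-s_i)^2}{s_i^2+(1-s_i)^2},\qquad
\sin\theta_i=\frac{2s_i(1-s_i)}{s_i^2+(1-s_i)^2}.
\]
So $F(\theta(\phi))=p(s)/q(s)$, where $p$ is a vector of ordinary polynomials and $q$ is a polynomial that is positive on $[0,1]^m$. For large $L$, expand $p$ and $q$ in the Bernstein basis
\[
\prod_i\binom L{k_i}s_i^{k_i}(1-s_i)^{L-k_i}=\beta_k\,e^{k\cdot\phi}\prod_i(1-s_i)^L,\qquad k\in\{0,\dots,L\}^m,
\]
where $\beta_k=\prod_i\binom L{k_i}$. Call the coefficients $p_k$ and $q_k$.

In one variable, the $k$-th coefficient of $s^j$ is $\binom kj/\binom Lj=(k/L)^j+O(1/L)$, uniformly in $k$. Hence $q_k=q(k/L)+O(1/L)$, and every $q_k$ is positive when $L$ is large. The head with keys $k$, biases $\log(\beta_kq_k)$ and values $p_k/q_k$ equals $p/q$.
\end{proof}

\subsubsection*{A.1.3 Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:frozen}}

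\begin{proof}
\textbf{Step 1: Extension.}
Let $X\subset\T^N$ be the zero set of some $H\in\cT$. After squaring, assume $H\ge0$. Let $G$ be a symmetric $N\times N$ matrix of regular functions on $X$ that is positive definite at each point. Write each entry as $P/Q$ with $P,Q\in\cT$ and $Q$ nonzero on $X$, and extend it to $\T^N$ by $PQ/(Q^2+H)$. The extended matrix is positive definite near $X$. After adding a large multiple of $H\cdot I$, it is positive definite everywhere. Theorem~\ref{thm:torus} then gives a regular embedding $F:\T^N\to\R^{D_N}$ with $|dF|^2=G$ at every point of $X$.

\medskip\noindent
\textbf{Step 2: Proof of (i).}
The function
\[
\beta(y)=\frac{y^2(1-y^2)}{(1+y^2)^2}
\]
is regular on $\R\mathbb P^1$. It is negative outside $[-1,1]$, including at $y=\infty$. Let $C\subset(\R\mathbb P^1)^2=\T^2$ be the zero set of the regular function $(z^2-\beta(y)^3)/(1+z^2)$. On $C$ we have $|y|\le1$ and $z\ne\infty$. On $X=C^d\subset\T^{2d}$ consider
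\[
G=\sum_{i,j}g_{ij}(y)\,dy_i\,dy_j+\varepsilon\sum_i\Big(dz_i^2-\tfrac94\,\beta(y_i)\,\beta'(y_i)^2\,dy_i^2\Big).
\]
For small $\varepsilon>0$, this form in $2d$ variables is regular and positive definite at every point of $X$. Let $F$ be given by Step 1.

Define a regular map $\gamma:\T^d\to X$ by
\[
y_i=\cos\theta_i,\qquad z_i=u_i^3,\qquad u_i=\frac{\cos\theta_i\sin\theta_i}{1+\cos^2\theta_i}.
\]
Since $u_i^2=\beta(y_i)$, along $\gamma$ we have
\[
dz_i^2=9u_i^4\,du_i^2=\tfrac94\,\beta(y_i)\,\beta'(y_i)^2\,dy_i^2 .
\]
Hence $|d(F\circ\gamma)|^2=\gamma^*G=\cos^*g$. By Lemma~\ref{lem:head}, $Y(\phi)=F(\gamma(\theta(\phi)))$ is an ungated head, and $|dY|^2=\tanh^*g$. It is an embedding because it is an immersion and $F\circ\gamma$ is injective on $[0,\pi]^d$.

\medskip\noindent
\textbf{Step 3: Proof of (ii).}
We first place $M$ in a torus as a Zariski closed set. By resolution of singularities \cite{hironaka}, the smooth locus of the Zariski closure of $M$ is a dense open subset of a smooth projective variety $V$ over $\R$. The set $M$ is dense in the manifold $V(\R)$ and is compact, so $V(\R)=M$.

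Let $N=2d+1$. Choose real quadratic forms $A_i,B_i$ for $i\le N$ on the ambient projective space, with each $B_i$ positive definite. Consider three events:
\begin{itemize}
\item a nonreal point $p\in V(\mathbb C)$ has $A_i(p)\overline{B_i(p)}\in\R$ for all $i$;
\item two distinct points of $M$ have the same value of $A_i/B_i$ for all $i$;
\item a tangent line of $M$ is annihilated by $d(A_i/B_i)$ for all $i$.
\end{itemize}
For a fixed point, pair or line, the event imposes one nontrivial algebraic condition on each of the $N$ pairs $(A_i,B_i)$. The points, pairs and lines form semialgebraic families of dimension at most $2d<N$. So a generic choice of forms avoids all three events.

Let $\Gamma\subset V\times(\mathbb P^1)^N$ be defined by $b_iA_i(p)=a_iB_i(p)$, where $[a_i:b_i]$ are the coordinates of the $i$-th factor. Near $M$, it is the graph of $\iota=(A_i/B_i)_i$. The projection $\Gamma\to(\mathbb P^1)^N$ is proper, and its fibre over a real point is either empty or one reduced real point. It is therefore a closed immersion over a Zariski neighborhood of the real points. So $X=\iota(M)$ is a nonsingular Zariski closed subset of $\T^N$, and $\iota:M\to X$ is biregular.

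Along $X$, let $G$ equal $\iota_*g$ on $TX$ and $|d\theta|^2$ on the normal space, with these two spaces orthogonal. The projection onto $TX$ is regular because $X$ is nonsingular, so $G$ is regular. Step 1 makes $F\circ\iota$ a regular isometric embedding of $(M,g)$. Let $\chi:\T^m\to M$ be regular and onto, and apply Lemma~\ref{lem:head} to $F(\iota(\chi(3\theta)))$. As $\theta$ ranges over $(0,\pi)^m$, the point $3\theta$ covers $\T^m$. So the outputs of this head are exactly $F(\iota(M))$.

\medskip\noindent
\textbf{Step 4: The frozen block.}
Given the head from (i), use the tokens $X_i=(0,0,k_i,b_i,U_i)$ for $i<n$ and $X_n=(\phi,1,k_n,b_n,U_n)$. Let the query projection read the first two blocks, the key projection the next two, and the value projection the last. The output at position $n$ is $Y(\phi)$.
\end{proof}

\subsubsection*{A.1.4 Exponential Towers}

The remaining proofs take place in the field of germs of real meromorphic functions of $x\in\R^d$. An isometry between analytic metrics is analytic, so such germs can be transported by isometries. We use the following theorem of Ax \cite[Theorem~3]{ax}. If analytic germs $u_1,\dots,u_q$ are linearly independent over $\Q$ modulo constants, then
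\begin{equation}\label{eq:ax}
\trdeg_\R\R(u_1,\dots,u_q,e^{u_1},\dots,e^{u_q})\ \ge\ q+\operatorname{rank}(\partial u_i/\partial x_a).
\end{equation}
The next lemma is standard differential algebra; compare \cite{rosenlicht}.

\begin{lemma}\label{lem:tower}
Let $u_1,\dots,u_q$ be analytic germs with $u_j\in\R(x,e^{u_1},\dots,e^{u_{j-1}})$. There are integer combinations $\gamma_1,\dots,\gamma_r$ of the $u_j$ with the following properties, where $T_i=e^{\gamma_i}$.
\begin{enumerate}
\item[(a)] Modulo constants, the $\gamma_i$ are a basis of the group generated by the $u_j$. So each $e^{u_j}$ is a constant times a Laurent monomial in $T$.
\item[(b)] The functions $x,T$ are algebraically independent over $\R$, and $\R(x,T)$ is closed under differentiation.
\item[(c)] Let $\pi$ be a prime element of $\R(x)[T^{\pm1}]$, with valuation $v_\pi$. Then $v_\pi(\partial\pi/\partial x_a)\le0$ for some $a$.
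\end{enumerate}
\end{lemma}

\begin{proof}
The group in (a) is free abelian. Intersect it with the rational spans of $u_1,\dots,u_j$ for increasing $j$, and choose a basis adapted to this flag. Then $\gamma_i$ lies in $L_i:=\R(x,T_1,\dots,T_{i-1})$. By induction, every $L_i$ and $\R(x,T)$ are closed under differentiation.

Choose reals $\lambda_a$ so that $\gamma_1,\dots,\gamma_r,\lambda_1x_1,\dots,\lambda_dx_d$ are independent over $\Q$ modulo constants. By \eqref{eq:ax}, the $r+2d$ functions $x_a,T_i,e^{\lambda_ax_a}$ are algebraically independent. This gives (b).

For (c), multiply $\pi$ by a unit so that it is a polynomial divisible by no variable. Let $T_i$ be the last variable that occurs in it, and let $\pi_0\in L_i[T_i]$ be its monic multiple, of degree $e\ge1$. If (c) fails, then $\pi_0$ divides each $\partial_a\pi_0$ in $L_i[T_i]$. Comparing leading coefficients gives $\partial_a\pi_0=e(\partial_a\gamma_i)\pi_0$. So $\pi_0/T_i^e$ is constant. This contradicts (b), since $\pi_0$ has a nonzero constant term.
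\end{proof}

Call the entries of the softmax operations of a network its \emph{logits}. Listed in order of computation, they satisfy the hypothesis of the lemma. The resulting field $\K=\R(x,T)$ contains the outputs of the network, its metric coefficients and all its invariants.

\subsubsection*{A.1.5 Proof of Theorem~\ref{thm:class}}

\begin{proof}
Theorem~\ref{thm:main}(i), applied to a small cube, shows that (c) implies (b). Clearly (b) implies (a). Assume (a), and use the input $x$ of the network as a chart. Every invariant of $g$ then lies in $\K=\R(x,T)$.

\medskip\noindent
\textbf{Step 1: Removing the exponentials.}
Let $I_1,\dots,I_c\in\K$ be functionally independent, and let $J_1,\dots,J_q\in\K$ be algebraic over $\R(I)$. We claim that on some open set, $I$ and $J$ are rational functions of $c$ functionally independent analytic functions $s_1,\dots,s_c$.

Write $I=\hat I(x,T)$ and $J=\hat J(x,T)$ with $\hat I,\hat J$ rational. Let $P_b(I,J_b)=0$ be the minimal equations, with denominators cleared. By Lemma~\ref{lem:tower}(b), the identities $P_b(\hat I,\hat J_b)=0$ hold with $x,T$ as free variables.

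Pick $x_0$ such that $\hat I$ and $\hat J$ are defined at $p_0=(x_0,T(x_0))$, the differential $dI(x_0)$ has rank $c$, and each $\partial P_b/\partial J_b$ is nonzero there. By the implicit function theorem, $\hat J=h(\hat I)$ near $p_0$ for an analytic map $h$. Since $d\hat I(p_0)$ has rank $c$, there is an affine map $\lambda:\R^c\to\R^{d+r}$ through $p_0$ for which $\hat I\circ\lambda$ is a local diffeomorphism. Put $s=(\hat I\circ\lambda)^{-1}\circ I$. Then
\[
I=\hat I(\lambda(s)),\qquad J=h(I)=\hat J(\lambda(s)),
\]
as claimed.

\medskip\noindent
\textbf{Step 2: Metrics with $d$ independent invariants.}
Let these invariants be $I_1,\dots,I_d$, and put $J^{ab}=\langle dI_a,dI_b\rangle$. All of them are algebraic functions on $\Omega$, so each $J^{ab}$ is algebraic over $\R(I)$. By Step 1, the metric $g=\sum_{a,b}(J^{-1})_{ab}\,dI_a\,dI_b$ is rational in the coordinates $s$.

\medskip\noindent
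\textbf{Step 3: The remaining surfaces.}
If the Gaussian curvature $K$ is constant, then locally $g=4|dy|^2/(1+K|y|^2)^2$, which is rational.

Otherwise $|dK|^2$ and $\Delta K$ are locally functions of $K$. Choose a function $r$ of $K$ with $|dr|=1$, and write $g=dr^2+f^2d\theta^2$. Since $\partial_rf/f=\Delta r$ depends only on $r$, a change of $\theta$ gives $f=f(r)$. The functions
\begin{equation}\label{eq:J}
J_1=K'(r)^2=|dK|^2,\qquad
J_2=\frac{f'}{fK'}=\frac{\Delta K}{J_1}-\frac{\langle dJ_1,dK\rangle}{2J_1^2}
\end{equation}
are invariants. They are algebraic over $\R(K)$, because functionally dependent algebraic functions are algebraically dependent. By Step 1 with $c=1$, the functions $K,J_1,J_2$ are rational in one function $s$. With $\eta=f\theta$,
\[
g=\frac{dK^2}{J_1}+\big(d\eta-\eta J_2\,dK\big)^2,
\]
which is rational in the coordinates $(s,\eta)$.
\end{proof}

\subsubsection*{A.1.6 Proof of Theorem~\ref{thm:gap}}

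\begin{proof}
Put $z_i=e^{(k_i-k_1)\cdot\phi+b_i-b_1}$ for $2\le i\le n$, and $t_j=e^{w_j\cdot\phi+c_j}$ for $1\le j\le D$. Then
\[
Y'_j=\frac{N_j}{Z}\cdot\frac{t_j}{1+t_j},\qquad Z=1+\sum_{i\ge2}z_i,\qquad N_j=U_{1j}+\sum_{i\ge2}U_{ij}z_i .
\]
Let $\rho=n-1+D$. Call the $\rho$ vectors $k_i-k_1$ and $w_j$ the \emph{frequencies}. For almost all parameters the following hold.
\begin{enumerate}
\item[(G1)] The frequencies are linearly independent over $\Q$. Any $d$ rational combinations of them that are independent over $\Q$ form a basis of $\R^d$.
\item[(G2)] Each $N_j$ is nonzero. If $n\ge2$, it is not a constant multiple of $Z$.
\end{enumerate}
Indeed, each condition excludes countably many proper algebraic sets of parameters. By (G1), the functions $z,t$ are algebraically independent.

\medskip\noindent
\textbf{Step 1: Many independent invariants.}
Let $S$ be the scalar curvature of $|dY'|^2$, and let $I_i=\Delta^iS$ for $0\le i<2d$. We show that these functions are algebraically independent for almost all parameters.

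Each $I_i$ is a rational function of $(z,t)$ whose coefficients do not involve the biases. So it suffices to show that
\[
\mathcal J=\det\Big(\frac{\partial I_i(0)}{\partial c_j}\Big)_{0\le i<2d,\ \ d+2\le j\le3d+1}
\]
is nonzero. This determinant is an analytic function of the parameters divided by a power of the determinant of the metric at $0$. It is therefore enough to find one choice of parameters for which $Y'$ is an immersion at $0$ and $\mathcal J\ne0$. Such a choice also proves the immersion claim of the theorem.

Take all values equal to one vector $v$. Then $|dY'|^2$ is the Hessian of
\[
\Phi(\phi)=\sum_jv_j^2\,\Psi(w_j\cdot\phi+c_j),\qquad\text{where }\Psi''=(\sigma')^2 .
\]
For $j\le d+1$ take $v_j=1$. Take $w_j=e_j$ for $j\le d$, and let $w_{d+1}=e_1+e_2$ and $c_{d+1}=c_1+c_2$. These channels parameterize the hypersurface
\[
y_{d+1}=\frac{y_1y_2}{y_1y_2+(1-y_1)(1-y_2)}=y_1y_2+O\big(|(y_1,y_2)|^3\big).
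\]
Its scalar curvature is negative when $y_1,y_2$ are small. Choose $c_1,c_2$ very negative, so that $S(0)\ne0$ for the potential $\Phi_0$ of these $d+1$ channels.

The scalar curvature of a Hessian metric depends only on the second and third derivatives of the potential, and is a quadratic form in the third derivatives \cite{totaro}. Its linearization at $\Phi_0$ is thus a differential operator $P$ of order at most three. Since $S(0)\ne0$, Euler's identity shows that the third-order symbol of $P$ at $0$ is nonzero.

Let $L_i(h)$ be the derivative of $I_i(0)$ at $\Phi_0$ in the direction $h$. It equals $(\Delta^iPh)(0)$ plus terms that come from varying one factor $\Delta$. The coefficients of $\Delta$ involve at most three derivatives of the potential, so those terms have order at most $2i+1$ in $h$. Hence $L_i$ has order exactly $2i+3$.

Let $h_{w,c}(\phi)=\Psi'(w\cdot\phi+c)$. A nontrivial linear combination $L$ of the $L_i$ has some exact order $q$, with nonzero symbol $p$. The function $L(h_{w,c})$ is a polynomial in $w$ with top-degree part $\Psi^{(q+1)}(c)\,p(w)$. It is not identically zero, since $\Psi$ is not a polynomial. So the vectors $(L_i(h_{w,c}))_i$ span $\R^{2d}$. Choose $(w_j,c_j)$ for $d+2\le j\le3d+1$ giving a basis. Set $v_j^2=\varepsilon$ for these $j$, and $v_j=0$ for larger $j$. Then
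\[
\mathcal J=\varepsilon^{2d}\Big(\det\big(L_i(h_{w_j,c_j})\big)+O(\varepsilon)\Big)\ne0
\]
for small $\varepsilon>0$.

\medskip\noindent
\textbf{Step 2: The competitor computes the reparameterization.}
Fix parameters that satisfy (G1), (G2) and Step 1. Let a network with input $x$ realize a patch of $Y'$, and let $\phi=\phi(x)$ be the isometry. Regard all functions as germs in $x$.

Modulo constants, let $\Lambda$ be the rational span of the exponents of $z,t$, and let $\Lambda'$ be the rational span of the logits of the network. Their dimensions are $\rho$ and, say, $\rho'$. The field $\K$ of the network has transcendence degree $d+\rho'$. The $2d$ algebraically independent invariants $I_i$ lie in both $\K$ and $\R(z,t)$. Therefore
\[
\trdeg_\R\K(z,t,\phi)\le(d+\rho')+(\rho-2d)+d=\rho+\rho'.
\]
Now apply \eqref{eq:ax} to a basis of $\Lambda+\Lambda'$ chosen among the exponents and logits. Its Jacobian has rank $d$, so
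\[
\trdeg_\R\K(z,t,\phi)\ge\rho+\rho'-\dim(\Lambda\cap\Lambda')+d .
\]
Hence $\dim(\Lambda\cap\Lambda')\ge d$. By (G1), each $\phi_a$ is a constant plus a real linear combination of logits.

\medskip\noindent
\textbf{Step 3: Every pole divides a softmax denominator.}
By Step 2, Lemma~\ref{lem:tower} applies to the logits followed by the exponents of $z,t$. Let $A=\R(x)[T^{\pm1}]$ be the resulting ring. The softmax denominators $Z_1,\dots,Z_H$ of the network lie in $A$, and $Z_h$ has at most $n_h$ monomials.

Put $B=A[1/(Z_1\cdots Z_H)]$. By induction along the program, $B$ contains every intermediate value of the network and its first derivatives. In particular, it contains the metric coefficients. Each $\gamma_i$ is a constant plus a real combination of logits, so $B$ is closed under differentiation.

Let $\Pi=Z\prod_j(1+t_j)$, and let $\pi$ be a prime factor of $\Pi$ in $A$. We claim that $\pi$ divides $Z_1\cdots Z_H$.

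The element $\pi$ divides one of $Z,1+t_1,\dots,1+t_D$. Call it $\varpi$. This is a prime of $A_0=\R[z^{\pm1},t^{\pm1}]$. Up to constants, the $z_i$ and $t_j$ are multiplicatively independent monomials in $T$, so $A$ is a free $A_0$-module. By going-down, $(\pi)\cap A_0=(\varpi)$. Thus $v_\pi=e\,v_\varpi$ on $\R(z,t)$ for some integer $e\ge1$.

The vector $V=\varpi Y'$ has no pole along $\varpi$, and by (G2) it is nonzero modulo $\varpi$. Since $\varpi$ has degree one, its residue field is $\R$ or a field of rational functions over $\R$. In such a field, a sum of squares vanishes only if every term does. Hence $v_\pi(|V|^2)=0$.

Suppose that $\pi$ does not divide $Z_1\cdots Z_H$. Then the local ring $A_{(\pi)}$ is a localization of $B$, so it is closed under differentiation. By Lemma~\ref{lem:tower}(c), some $\partial=\partial/\partial x_a$ has $v_\pi(\partial\pi)=0$. Consequently $v_\pi(\partial\varpi)=e-1$. From
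\[
\partial Y'=-\frac{\partial\varpi}{\varpi^2}\Big(V-\frac{\varpi}{\partial\varpi}\,\partial V\Big)
\]
we obtain $v_\pi(|\partial Y'|^2)=-2e-2<0$. But $|\partial Y'|^2$ equals a metric coefficient of the network, and so lies in $B\subset A_{(\pi)}$. This contradiction proves the claim.

\medskip\noindent
\textbf{Step 4: Counting vertices.}
By Step 3, $\Pi$ divides a power of $Z_1\cdots Z_H$ in $A$. Newton polytopes add under multiplication. So the Newton polytope of $\Pi$ is a Minkowski summand of a dilate of the Newton polytope of $Z_1\cdots Z_H$. The latter has at most $n_1\cdots n_H$ vertices, and a summand has no more vertices than the sum.

The exponent vectors of the $z_i$ and $t_j$ are linearly independent. The polytope of $\Pi$ is therefore affinely equivalent to the product of an $(n-1)$-simplex and a $D$-cube, which has $n2^D$ vertices. Thus $n_1\cdots n_H\ge n2^D$.
\end{proof}

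\subsubsection*{A.1.7 Proof of Proposition~\ref{prop:no}}

\begin{proof}
Both metrics have the form $dr^2+f(r)^2d\theta^2$. Suppose that a network with field $\K$ realizes a patch.

(i) A direct computation gives $f'/f=\sqrt u$, and hence
\[
K=-(f'/f)'-(f'/f)^2=-\frac{\sqrt{1+u^4}}{2u}-u .
\]
In the notation of \eqref{eq:J}, $u=J_1J_2^2$ is an invariant. So is $v=\sqrt{1+u^4}=-2u(K+u)$. Both lie in the rational function field $\K$. Restricting them to a generic line gives a nonconstant rational parameterization of $v^2=1+u^4$. This is impossible, since that curve has genus one.

(ii) In terms of the shape $a$ and the logarithm $\theta$ of the mean, the metric is
\[
\big((\log\Gamma)''(a)-1/a\big)\,da^2+a\,d\theta^2 .
\]
If $I(r)$ is an invariant, so is $I'K'=\langle dI,dK\rangle$. Hence either $K$ is constant, or all derivatives of $K(r)$ lie in $\K(K')$, which has finite transcendence degree. In both cases $K(r)$ satisfies an algebraic differential equation. Since $f''=-Kf$, so does $a=f^2$, and therefore so does the inverse function $r(a)$. As $r'(a)^2=(\log\Gamma)''(a)-1/a$, the function $\Gamma$ would satisfy an algebraic differential equation. H\"older's theorem \cite{holder} states that it satisfies none.
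\end{proof}

\end{document}
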